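# Tight Bounds on the Advantage of Colocated Model Retraining and Inference over Inference-Only

Claude

*Autonomous unpublished manuscript*

**Abstract**—An edge server that retrains a drifting model gives up present accuracy for future accuracy. Cai, Zhou and Huang showed that their online algorithm ORRIC improves the competitive ratio of Inference-Only by a factor $1+\alpha$, with margin $\alpha=\ell\mu/\kappa^2$. Here $\ell$ is a known lower bound on the slope of the learning curve, $\mu$ is the ratio of the worst to the best inference profit, and $\kappa$ is the ratio of the largest to the smallest data volume. We determine how far this margin can be raised. For $\ell$ bounded away from $1/2$ from below, the optimal margin on long horizons is $\Theta(\ell\mu^{1/3}+\ell^2/n)$, where $n$ is the least positive integer with $(n/\ell)^n\ge1/\mu$. Its order is thus independent of $\kappa$. It follows a cube-root law when $\ell$ is small, and for fixed $\ell$ it decays only like $\ln\ln(1/\mu)/\ln(1/\mu)$. A deterministic algorithm attains this order. No randomized algorithm exceeds it, even if it knows the learning curve. For deterministic guarantees that must hold on every horizon, the optimal margin is $\Theta(\ell\mu/\kappa)$ whenever $(1+8\ell)\mu<1$.

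## I. Introduction

A model deployed at the edge loses accuracy as its data drifts, and retraining it takes compute away from the requests it serves. Systems such as Ekya [2] and RECL [3] divide the compute heuristically. Cai, Zhou and Huang [1] formulated the division as an online optimization problem and proposed ORRIC.

Let $f$ be the unknown learning curve, scaled so that full retraining gives accuracy 1. Inference-Only, which never retrains, has competitive ratio $f(0)$. The main theorem of [1] gives ORRIC the ratio $(1+\alpha)f(0)$ with $\alpha=\ell\mu/\kappa^2$. We call such an $\alpha$ a **margin**. It measures the worst-case benefit of retraining. ORRIC's margin vanishes quickly when the workload is bursty or the inference configurations differ widely, and [1] does not show whether this is unavoidable. We therefore ask:

*What is the largest margin that any online algorithm can guarantee?*

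Throughout, $0<\ell<1/2$ and
$$n=\min\{k\in\mathbb Z_{\ge1}:(k/\ell)^k\ge1/\mu\}.$$
Our contributions, summarized in Table I, are as follows.

1. We design a deterministic algorithm, HeRI, with margin $\Omega(\ell\mu^{1/3}+\ell^2/n)$ on long horizons (Section IV and Theorem 1).
2. We construct instances on which no randomized algorithm does better, up to a constant factor (Theorem 2).
3. We give matching bounds for guarantees that cover all horizons (Theorem 3). We also show that ORRIC itself, and not only its analysis, is far from optimal (Theorem 4).

**Table I. Margins over Inference-Only.**

| Setting | Margin | Range of tightness |
|---|---|---|
| Guarantee of ORRIC [1] | $\ell\mu/\kappa^2$ | |
| Optimal deterministic, all horizons | $\Theta(\ell\mu/\kappa)$ | $(1+8\ell)\mu<1$ |
| Optimal randomized, all horizons | $\Theta(\ell\sqrt{\mu/\kappa})$ | $\mu<1/2,\ \ell\le\sqrt{\mu/\kappa}$ |
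| Optimal of either kind, long horizons | $\Theta(\ell\mu^{1/3}+\ell^2/n)$ | all $\mu,\kappa$; $\ell\le\ell_0<1/2$ |

## II. Background and Related Works

### A. Retraining under Resource Constraints

The closest work is [1]. We use its model unchanged and reuse two steps of its analysis: a linear upper bound on $f$ and an exchange of summations. Its only impossibility result concerns Inference-Only. We know of no published improvement of its guarantee, and of no published impossibility result for general algorithms in this model.

Later theory treats other models. Piaseczny et al. [4] schedule updates under an average budget by Lyapunov optimization. Beytur et al. [5] derive optimal training policies when concept durations are i.i.d. Neither studies the competitive ratio when training and inference share adversarially varying resources.

### B. Techniques from Online Algorithms

Our hard instances raise a reward step by step and then withdraw it, as in one-way trading [6]. Grouping prices into geometric classes is a standard device [7]. Our rounding step is Blackwell's approachability argument [8].

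For linear $f$, the objective contains a weighted directed cut from retraining slots to later inference slots. Online directed cut is studied in [9], but bounds for general graphs do not determine the margin. A bound of the form $\ln\ln/\ln$ also appears in allocation with an uncertain horizon [10], where it concerns a budget shared across time.

## III. System Model and Problem Formulation

### A. Resource Allocation Model

There are $M$ retraining configurations, with costs $C_i^T$ and profits $A_i^T\ge0$. There are $N$ inference configurations, with costs $C_j^I$ and profits $A_j^I>0$. In slot $t=1,\dots,T$, the scheduler sees a data volume $D_t$ and a capacity $C_t$. It then picks $(i,j)$ with $D_t(C_i^T+C_j^I)\le C_t$.

Write $(x_t,y_t)=(A_i^T,A_j^I)$ for the chosen profits. The set of feasible profit pairs is the *menu* of the slot, and is assumed nonempty. After rescaling,
$$x_t\in[0,1],\qquad y_t\in[\mu,1],\qquad D_t\in[1,\kappa],$$
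where $\mu=A^I_{\min}/A^I_{\max}$ and $\kappa=D_{\max}/D_{\min}$.

### B. Long-term Accuracy Model

Let $S_t=\sum_{s\le t}D_s$. For a sequence $w$, put $\bar w_t=S_t^{-1}\sum_{s\le t}D_sw_s$ and $\bar w_0=0$. The goal is to maximize
$$P=\sum_{t=1}^TD_t\,y_t\,f(\bar x_{t-1}).\tag{P}$$
The offline optimum is $P^*$.

The curve $f$ is *admissible* if it is increasing, concave and continuously differentiable on $[0,1]$, with $f(0)>0$, $f(1)=1$ and $f'(1)\ge\ell$. In the notation of [1], $\ell=LA^T_{\max}/f(A^T_{\max})$. The scheduler knows the configurations, $\ell$, $\kappa$ and $T$, but not $f$.

The condition $\ell<1/2$ restricts only the known slope bound, so $f(0)$ may be arbitrarily small. The experiments in [1] have $\ell\approx0.013$. We abbreviate
$$\rho=1-\ell,\qquad\beta=\ell/\rho\le2\ell,\qquad\nu=\mu/\kappa.$$

### C. Existing Approaches

In each slot $t>1$, ORRIC maximizes $y+x\,\ell\nu\sum_{\tau=t}^{T-1}1/\tau$ over the menu. The coefficient of $x$ is a lower bound on the future value of retraining, so ORRIC retrains only when this is certain to pay off. Our algorithm also retrains when the payoff is uncertain. The main difficulty is to cover the possible loss.

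## IV. Algorithm Design

The design has three steps. (i) We bound the advantage over $f(0)P^*$ by a sum of per-slot terms (Lemma 2). (ii) We give two fractional plans that make this sum large (Lemmas 4 and 5). (iii) We round a plan deterministically (Lemma 6).

### A. Decoupling the Target Function of (P)

Define $Q(x,y)=\sum_tD_ty_t(1+\beta\bar x_{t-1})$.

**Lemma 1.** *Every admissible $f$ satisfies $f(0)(1+\beta x)\le f(x)\le1-\ell(1-x)$. In particular, $P\ge f(0)Q(x,y)$.*

*Proof.* Concavity gives $f'\ge\ell$ on $[0,1]$. This yields the upper bound, which is Lemma 1 of [1]. Hence $f(0)\le\rho$, and $f(x)\ge f(0)+\ell x\ge f(0)(1+\beta x)$. ∎

Let $h_t$ be the largest inference profit on the menu of slot $t$. Put
$$H=\sum_tD_th_t,\qquad V_t=\sum_{s>t}\frac{D_sh_s}{S_{s-1}}.$$
Then $P^*\le H$ and $\mu T\le\mu S_T\le H\le\kappa T$. The number $V_t$ measures the value of retraining in slot $t$, and is not known online. It is nonincreasing in $t$, with $V_T=0$ and $V_t\ge\mu(S_T-S_t)/S_T$.

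For every sequence $w$ and every slot $\tau$, exchanging summations gives
$$\sum_tD_th_t\bar w_{t-1}=\sum_tD_tw_tV_t,\tag{1}$$
$$\sum_tD_t\min(V_t,V_\tau)=\sum_{t>\tau}D_th_t.\tag{2}$$

We use only two pairs from each menu. The pair $a_t^0$ has $y=h_t$. The pair $a_t^1$ has the largest $y$ among pairs with $x\ge1/2$. Write that $y$ as $h_t-\ell u_t$, and call $u_t$ the *price* of the slot. If no pair has $x\ge1/2$, set $u_t=\infty$ and $a_t^1=a_t^0$. Finite prices satisfy $0\le u_t\le h_t/\ell$.

A *plan* is a sequence $p_t\in[0,1]$, computed online from the input, with $p_tu_t\le h_t$. We use the convention $0\cdot\infty=0$. A plan defines the fractional choices
$$(X_t,Y_t)=(1-p_t)a_t^0+p_ta_t^1.$$
Its *gain* is
$$G(p)=D_1h_1+\sum_tD_tg_t,\qquad g_t=\min(u_t,V_t)+p_t(V_t-2u_t).$$
An average of plans is a plan, and its gain is the average of their gains.

**Lemma 2.** *For every plan and every admissible $f$, we have $Q(X,Y)\ge P^*+\frac\ell2G(p)$.*

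*Proof.* We have $X_t\ge p_t/2$ and $Y_t=h_t-\ell p_tu_t\ge\rho h_t$, so $\beta Y_t\ge\ell h_t$. By (1),
$$Q(X,Y)-H\ge\frac\ell2\sum_tD_tp_t(V_t-2u_t).$$

Let $(x^*,y^*)$ be an optimal schedule. For $y\le h$ and $w\in[0,1]$, we have $h-y(1-\ell w)\ge\rho(h-y)+\ell hw$. Apply this with $w=1-\bar x^*_{t-1}$, and use Lemma 1 and (1):
$$H-P^*\ge\ell D_1h_1+\sum_tD_t\big[\rho(h_t-y_t^*)+\ell(1-x_t^*)V_t\big].$$
If $x_t^*\ge1/2$, then $h_t-y_t^*\ge\ell u_t$, and the bracket is at least $\ell u_t/2$. Otherwise it is at least $\ell V_t/2$. Adding the two displayed bounds proves the lemma. ∎

The term $\min(u_t,V_t)$ is a loss that even the offline optimum suffers: it must either pay the price or forgo the value.

**Lemma 3.** *Let $v\ge0$ and $0<r\le1$.*

*(a) If $p_t=\mathbf 1\{u_t\le v\}$, then $g_t\ge-2v$. If also $V_t\ge2v$, then $g_t\ge v$.*

*(b) If $p_t=r\,\mathbf 1\{u_t\le rv\}$, then $g_t\ge r\min(V_t,v)-2r^2v$.*

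*Proof.* (a) If $u_t>v$, then $g_t\ge\min(v,V_t)$. If $u_t\le v$, then $g_t\ge-2v$, and $g_t=V_t-u_t\ge v$ when $V_t\ge2v$.

(b) If $u_t>rv$, then $g_t\ge\min(rv,V_t)\ge r\min(v,V_t)$. Otherwise $g_t\ge rV_t-2r^2v$. ∎

### B. Two Retraining Plans

Let $q=\mu^{1/3}/10$. The **threshold plan** is the average of the three plans
$$p_t^{(1)}=\mathbf 1\{u_t\le\mu/12\},\qquad p_t^{(2)}=\mathbf 1\{u_t\le qh_t\},\qquad p_t^{(3)}=3q\,\mathbf 1\{u_t\le6q^2\}.$$
The second plan gains on every slot except those near the end. The third insures against valuable inference in those last slots. The first pays for the insurance.

**Lemma 4.** *The threshold plan has gain at least $(qH-\kappa)/3$.*

*Proof.* Since $V_t\ge\mu(S_T-S_t)/S_T$, the slots with $V_t<\mu/6$ have total volume at most $S_T/6+\kappa$. Lemma 3(a) gives
$$G(p^{(1)})\ge\frac{\mu S_T}{12}-\frac\mu4\Big(\frac{S_T}6+\kappa\Big)=\frac{\mu S_T}{24}-\frac{\mu\kappa}4.$$

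Let $\tau$ be the first slot with $V_\tau<2q$, and put $H'=\sum_{t\ge\tau}D_th_t$. For $t<\tau$ we have $V_t\ge2qh_t$, so Lemma 3(a) gives
$$G(p^{(2)})\ge qH-3qH'.$$

By (2), $\sum_tD_t\min(V_t,2q)\ge H'-\kappa$. Lemma 3(b), with $r=3q$ and $v=2q$, then gives
$$G(p^{(3)})\ge3q(H'-\kappa)-36q^3S_T.$$

Add the three bounds, and use $36q^3\le\mu/24$ and $\mu/4+3q\le1$. ∎

The **batch plan** retrains even at high prices. It covers the cost with losses that the optimum suffers in earlier slots of similar price. Put
$$J=n+1,\qquad\sigma=\frac1{8J},\qquad K=\frac1{\ell\sigma},\qquad b_j=\frac{\mu K^{j-1}}8.$$
Call a slot *blocked* if $u_t=\infty$, *cheap* if $u_t\le\mu/8$, and *costly* otherwise. The *epoch* of slot $t$ is $i=\lfloor\log_2S_t\rfloor$. A costly slot has *level* $j$ if $b_j<u_t\le Kb_j$. Only levels $1,\dots,J$ occur, because $Kb_J\ge(n/\ell)^n\mu/\ell\ge1/\ell$.

For each epoch $i$ and each level, split the costly slots, in order of arrival, into consecutive *batches*. Close a batch as soon as its volume is at least $\sigma2^i$. A slot is *waiting* if it lies in the first batch of its epoch and level. Set $p_t=0$ on blocked and waiting slots, and $p_t=1/(4K)$ on all other slots. This is a plan because $1/(4K)\le\ell$.

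**Lemma 5.** *The batch plan has gain at least $\dfrac{\ell H}{128(n+1)}-\kappa^2(2+\ln T)$.*

The proof is in Appendix A.

### C. Hedged Retraining and Inference

Let
$$\alpha_0=\max\Big\{\frac{\ell\mu^{1/3}}{60},\ \frac{\ell^2}{256(n+1)}\Big\}.$$

> **Algorithm 1: HeRI (Hedged Retraining and Inference)**
>
> Use the threshold plan if the first term of $\alpha_0$ is the larger, and the batch plan otherwise. Set $\Phi_0=(0,0)$. In each slot $t$:
>
> 1. Compute $a_t^0$, $a_t^1$, $u_t$, $p_t$ and $(X_t,Y_t)$. Set $\omega_t=1+\beta\bar X_{t-1}$.
> 2. For $(x,y)\in\{a_t^0,a_t^1\}$, let $\phi_t(x,y)=D_t\big(x-X_t,\ \omega_t(y-Y_t)\big)$.
> 3. Of these two pairs, play one with $\langle\Phi_{t-1},\phi_t(x_t,y_t)\rangle\le0$.
> 4. Set $\Phi_t=\Phi_{t-1}+\phi_t(x_t,y_t)$.

Step 3 is always possible, because $(1-p_t)\phi_t(a_t^0)+p_t\phi_t(a_t^1)=0$.

**Lemma 6.** *HeRI satisfies $Q(x,y)\ge Q(X,Y)-7\kappa^2\sqrt T$.*

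*Proof.* Since $\omega_t\le2$, each step increases $\|\Phi_t\|^2$ by at most $5\kappa^2$. Thus $\|\Phi_t\|\le\kappa\sqrt{5t}$, and the first coordinate gives $|\bar x_t-\bar X_t|\le\kappa\sqrt{5/t}$. Therefore
$$
\begin{aligned}
Q(x,y)-Q(X,Y)&=\sum_tD_t\omega_t(y_t-Y_t)+\beta\sum_tD_ty_t(\bar x_{t-1}-\bar X_{t-1})\\
&\ge-\kappa\sqrt{5T}-2\kappa^2\sqrt{5T}\ \ge\ -7\kappa^2\sqrt T.\qquad∎
\end{aligned}
$$

**Remark:** Like ORRIC, HeRI finds its candidate pairs in $O(M+N)$ time per slot and needs no accuracy feedback. Unlike ORRIC, it uses neither $T$ nor $\kappa$.

## V. Performance Analysis

**Definition 1.** *An algorithm has margin $\alpha\ge0$ at horizon $T$ if $\mathbb E[P]\ge(1+\alpha)f(0)P^*$ for every admissible $f$, all configuration lists with parameter $\mu$, and every input of length $T$ with volumes in $[1,\kappa]$. Inputs are fixed before any random choices are made.*

**Theorem 1.** *On every input, HeRI satisfies*
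$$P\ge f(0)\big[(1+\alpha_0)P^*-8\kappa^2\sqrt T\big].$$
*It has margin $\alpha_0/2$ at every horizon $T\ge(16\kappa^2/(\mu\alpha_0))^2$.*

*Proof.* Combining Lemmas 1, 2 and 4–6, and using $(2+\ln T)/4\le\sqrt T$, we get
$$P/f(0)\ge P^*+\alpha_0H-8\kappa^2\sqrt T.$$
Both claims follow from $H\ge P^*$ and $H\ge\mu T$. ∎

**Theorem 2.** *For each $\ell_0<1/2$ there is a constant $C$ with the following property. Let $\ell\le\ell_0$, and let $T$ be sufficiently large in terms of $\ell_0$, $\ell$ and $\mu$. Then every margin $\alpha$ of a randomized algorithm at horizon $T$ satisfies*
$$\alpha\le C\big(\ell\mu^{1/3}+\ell^2/n\big).$$
*This holds even if all volumes equal 1 and the algorithm knows that $f(x)=\rho+\ell x$.*

The proof is in Appendix B.

**Insight:** Suppose that a burst of valuable inference may fill the last $\delta$ fraction of the horizon, and that retraining before it costs $\ell\delta^2$ per slot. Retraining inside the burst adds only $O(\ell\delta)$ to the margin, and so does the cost that the optimum pays beforehand. An online algorithm must allow for the burst never coming. For small $\ell$, it can then afford to retrain only at a rate of about $\mu/\delta^2$, which adds $\ell\mu/\delta^2$. These terms balance at $\delta=\mu^{1/3}$. The term $\ell^2/n$ comes from a staircase of $\Theta(n)$ increasingly valuable phases, which forces the average retraining rate down to $O(\ell/n)$.

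**Corollary 1.** *Fix $\ell_0<1/2$. For $\ell\le\ell_0$ and all sufficiently long horizons, the optimal deterministic and randomized margins are both $\Theta(\ell\mu^{1/3}+\ell^2/n)$, with constants depending only on $\ell_0$. In particular, the optimal margin is*

- *$\Theta(\ell\mu^{1/3})$ when $\ell\le\mu^{1/3}$;*
- *$\Theta\big(\ell^2\ln\ln(1/\mu)/\ln(1/\mu)\big)$ when $\ell$ is fixed and $\mu\to0$.*

*Proof.* Combine Theorems 1 and 2. In the first case, $\ell^2/n\le\ell\mu^{1/3}$. In the second, the definition of $n$ gives $n\ln n\sim\ln(1/\mu)$. ∎

The guarantee in [1] holds for every $T$. The next theorem shows what that requirement costs.

**Theorem 3.**

*(a) Some deterministic algorithm has margin $\ell\nu/20$ at every horizon. If $(1+8\ell)\mu<1$, no deterministic algorithm has margin above $9\ell\nu$ at horizon 2.*

*(b) Some randomized algorithm has margin $\ell\sqrt\nu/84$ at every horizon. If $\mu<1/2$ and $\ell\le\sqrt\nu$, no randomized algorithm has margin above $12\ell\sqrt\nu$ at horizon 2.*

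**Theorem 4.** *If $\mu\le1/2$, every margin of ORRIC at horizon $T$ is at most $6\ell\nu\ln(e/\nu)+o(1)$ as $T\to\infty$.*

The proofs are in Appendices C and D.

**Insight:** Among deterministic algorithms judged on every horizon, the bound of [1] can be improved by a factor of order $\kappa$ and no more. For small $\ell$, randomization replaces $\mu/\kappa$ by its square root. A long horizon replaces it by $\mu^{1/3}$, and randomization then gains only a constant factor. ORRIC does not obtain this benefit, however long the drift lasts.

**Remark:** We have not optimized the constants or the required horizon. The improvement over ORRIC is unbounded as $\mu\to0$ or $\kappa\to\infty$. In the experiments of [1], where $\kappa=1$ and $\mu\approx0.56$, the margin $\ell\mu$ is numerically larger than ours. It is then within a factor of two of the ceiling $\beta$ noted in Appendix B.

## VI. Conclusion

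We determined, up to constant factors, the worst-case advantage of colocated retraining over Inference-Only on long horizons. The optimal order is attained by retraining at a small rate when the payoff is uncertain. The losses are covered by small safe gains and by costs that the offline optimum cannot avoid. Our results do not give the leading constants, do not cover $\ell\ge1/2$, and do not describe the transition between short and long horizons.

## Appendix

### A. Proof of Lemma 5

Let $r=1/(4K)=\ell\sigma/4$. Call epoch $i$ *early* if $\sigma2^i<\kappa$. The slots of early epochs have total volume less than $R=2\kappa/\sigma$. In every other epoch $i$, each batch has volume at most $2\sigma2^i$.

*Paying for costly slots.* Let $B$ and $B'$ be consecutive batches of level $j$ in an epoch $i$ that is not early. Put $U=\sum_{t\in B'}D_tu_t$. Then
$$U\le2\sigma2^iKb_j=2^{i+1}b_j/\ell.$$
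Hence every $s\in B$ has $u_s>b_j\ge\ell U/2^{i+1}$. Since $B$ precedes $B'$ and $h_t\ge\ell u_t$, every $s\in B$ also has
$$V_s\ge\sum_{t\in B'}\frac{D_th_t}{S_{t-1}}\ge\frac{\ell U}{2^{i+1}}.$$
The batch $B$ is closed, so its volume is at least $\sigma2^i$. Therefore
$$\sum_{s\in B}D_s\min(u_s,V_s)\ge\frac{\sigma\ell U}2=2rU.$$
So in $G$, the minimum terms of $B$ cover the cost terms $2D_tp_tu_t$ of $B'$. Each batch is used in this way at most once, and first batches have no cost.

*The remaining terms.* Costly slots of early epochs cost at most $2rR/\ell=\kappa$ in total. Cheap slots cost at most $r\mu S_T/4\le rH/4$. A blocked slot has $g_t=V_t\ge rV_t$. Let $w_t=0$ on waiting slots and $w_t=1$ on all others. We have shown that
$$G\ge D_1h_1+r\sum_tD_tw_tV_t-\frac{rH}4-\kappa.$$

*Few slots wait.* The waiting slots among $1,\dots,t$ have volume at most
$$R+\sum_{0\le i\le\log_2S_t}2J\sigma2^i\le R+\frac{S_t}2.$$
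Thus $\bar w_t\ge1/2-R/t$, and (1) gives
$$\sum_tD_tw_tV_t\ge\frac{H-D_1h_1}2-R\kappa(1+\ln T).$$
Since $rR\le\kappa$, we obtain $G\ge rH/4-\kappa^2(2+\ln T)$. Finally, $r/4=\ell/(128(n+1))$. ∎

### B. Proof of Theorem 2

Take $f(x)=\rho+\ell x=\rho(1+\beta x)$. Then $P=\rho Q$, so margin $\alpha$ implies
$$\mathbb E[Q]\ge(1+\alpha)P^*.\tag{3}$$
Since $P\le P^*$, every margin is at most $\beta$.

**The instances.** Fix profits $\mu=\eta_0<\eta_1<\dots<\eta_m=1$. The retraining configurations have (cost, profit) equal to $(0,0)$ and $(m,1)$. The inference configurations have (cost, profit) equal to $(1,\mu)$ and $(m+j,\eta_j)$ for $1\le j\le m$. Per-sample capacities $1$ and $m+k$, where $1\le k\le m$, then produce the menus
$$F_0=\{(0,\mu)\},\qquad F_k=\{(0,\eta_j):j\le k\}\cup\{(1,\mu)\}.$$

Fix integers $0=t_0<t_1<\dots<t_m=T$. Phase $k$ consists of the slots in $(t_{k-1},t_k]$. Put $\Delta_k=t_k-t_{k-1}$ and $\lambda_k=\Delta_k/t_k$. The input $I_k$ has unit volumes, menu $F_j$ in each phase $j\le k$, and menu $F_0$ afterwards.

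Run the algorithm on $I_m$. Let $\pi_k$ be the expected fraction of phase $k$ in which it retrains, and let $z_k=\mathbb E[\bar x_{t_k}]$. Then
$$z_0=0,\qquad z_k=(1-\lambda_k)z_{k-1}+\lambda_k\pi_k.\tag{4}$$

**Lemma 7.** *If the algorithm has margin $\alpha$, then for $1\le k\le m$,*
$$\rho\alpha+\Big(1-\frac\mu{\eta_k}\Big)\pi_k\le\beta z_{k-1}+2\beta\lambda_k+\varepsilon_k,\qquad\text{where }\ \varepsilon_k=\frac{T(\eta_{k-1}-\rho^2\mu)}{\rho\,\eta_k\Delta_k}.$$

*Proof.* The inputs $I_k$ and $I_m$ agree up to slot $t_k$. So $\pi_k$ and $z_{k-1}$ also describe the run on $I_k$.

In phase $k$, we have $y_t\le\eta_k-(\eta_k-\mu)x_t$ and $\bar x_{t-1}\le\bar x_{t_{k-1}}+\lambda_k$. This phase therefore contributes at most
$$\Delta_k\big[\eta_k-(\eta_k-\mu)\pi_k+\beta\eta_k(z_{k-1}+\lambda_k)\big]$$
to $\mathbb E[Q]$. Every other slot of $I_k$ contributes at most $\eta_{k-1}/\rho$.

Compare with the schedule that retrains before phase $k$ and plays $(0,\eta_k)$ during it. Let $P_k$ be its value. It earns at least $\eta_k(1-\ell\lambda_k)$ in each slot of phase $k$, and at least $\rho\mu$ in every other slot. By (3),
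$$\mathbb E[Q]-P_k\ge\alpha P_k\ge\alpha\rho\eta_k\Delta_k.$$
Substitute the preceding bounds, divide by $\eta_k\Delta_k$, and use $\ell\le\beta$. ∎

**A single burst.** We first show that
$$\alpha\le72\,\ell\mu^{1/3}+16\,\ell^2.\tag{5}$$
Let $\delta=\mu^{1/3}$. If $\delta>1/4$, then (5) follows from $\alpha\le\beta$. Otherwise, let $T\ge1/\delta$ and take
$$m=2,\qquad\eta_1=\mu+\ell\delta^2,\qquad\Delta_2=\lceil\delta T\rceil.$$
Then $\delta\le\lambda_2\le2\delta$ and $\Delta_1\ge T/2$.

For $k=1$, we have $\lambda_1=1$. Since $1-\rho^2\le2\ell$, we also have $\varepsilon_1\le4\beta\mu/\eta_1$. Lemma 7 gives $\ell\delta^2\pi_1\le2\beta\eta_1+4\beta\mu$, so
$$z_1=\pi_1\le12\delta+2\beta.$$
For $k=2$, we have $\varepsilon_2\le\beta(\delta+2\delta^2)\le2\beta\delta$. Lemma 7 gives $\rho\alpha\le18\beta\delta+2\beta^2$. Since $\rho\ge1/2$ and $\beta\le2\ell$, this proves (5).

**A staircase.** Put $a=\lceil2/(1-2\ell_0)\rceil$, so that $1-\beta\ge2/a$. If $n\le a+4$, then (5) already proves the theorem. Otherwise let
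$$s=\Big\lfloor\frac{n-1}{a+4}\Big\rfloor,\qquad\text{so that}\qquad s\ge1\quad\text{and}\quad n\le2(a+4)s.$$

Take $m=s+1$, $\delta=\ell/s$ and $\Gamma=2s^{a+1}/\ell$. Set $\eta_k=\mu\Gamma^k$ for $k\le s$. Since $\Gamma\le(s/\ell)^{a+1}$, the minimality of $n$ gives
$$\frac{\eta_s}{\ell\delta^2}\le\mu\Big(\frac s\ell\Big)^{(a+4)s}\le\mu\Big(\frac{n-1}\ell\Big)^{n-1}<1.\tag{6}$$
In particular, $\eta_s<\eta_m=1$.

Let $W=\binom{s+a-1}a\le s^a$ and $d=\lfloor(1-\delta)T/W\rfloor$. Set $t_k=d\binom{k+a-1}a$ for $k\le s$. For large $T$, we have $\delta\le\lambda_m\le2\delta$, and for $1\le k\le s$,
$$\Delta_k\ge d\ge\frac T{2s^a},\qquad\lambda_k=\frac a{k+a-1}\ge\frac1s.$$
For these $k$, both $\varepsilon_k$ and $\mu/\eta_k$ are at most $\beta/s\le\beta\lambda_k$. Lemma 7 therefore gives $\pi_k\le\beta z_{k-1}+4\beta\lambda_k$. By (4),
$$z_k\le\Big(1-\frac{2\lambda_k}a\Big)z_{k-1}+4\beta\lambda_k^2.$$

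We claim that $z_k\le4a^2\beta/(k+a)$ for $0\le k\le s$. This holds for $k=0$. If it holds for $k-1$, then $z_{k-1}\le4a\beta\lambda_k$, and
$$z_k\le4a\beta\lambda_k\Big(1-\frac{\lambda_k}a\Big)\le\frac{4a\beta\lambda_k}{1+\lambda_k/a}=\frac{4a^2\beta}{k+a}.$$

Finally, (6) gives $\varepsilon_m\le\beta\delta$. Lemma 7 with $k=m$ yields
$$\rho\alpha\le\beta z_s+5\beta\delta\le(4a^2+5)\beta^2/s.$$
Hence $\alpha\le16(a+4)(4a^2+5)\,\ell^2/n$. ∎

### C. Proof of Theorem 3

**Deterministic algorithm.** Use the plan $p_t=\mathbf 1\{u_t\le\theta_t\}$, where
$$\theta_t=\frac\mu2\cdot\frac{T-t}{S_t+T-t}.$$
Since $S_T-S_t\ge T-t$, we have $V_t\ge2\theta_t$. Lemma 3(a) gives $g_t\ge\theta_t$. For $T\ge2$, sum over the first $k=\lfloor T/2\rfloor\ge T/3$ slots:
$$G(p)\ge\frac{\mu T}4\cdot\frac{S_k}{S_k+T/2}\ge\frac{\mu T}{10}.$$
For $T=1$, the bound $G(p)\ge\mu T/10$ follows from $G(p)\ge D_1h_1$. The plan is integral, so it can be played directly. Since $\mu T\ge\nu H$, Lemmas 1 and 2 give margin $\ell\nu/20$.

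**Randomized algorithm.** Let $r=\sqrt\nu/7$, $v_t=1+\kappa/S_t$ and $p_t'=r\,\mathbf 1\{u_t\le rv_t\}$. This is a plan because $r^2v_t\le\mu$. Put $\Sigma=\sum_tD_t\min(V_t,v_t)$. Since $\sum_tD_tv_t\le2\kappa T$, Lemma 3(b) gives
$$G(p')\ge r(D_1h_1+\Sigma)-4\mu T/49.$$

We claim that $D_1h_1+\Sigma\ge H/3$. If $V_t\le v_t$ for all $t$, then $D_1h_1+\Sigma=H$ by (1). Otherwise, let $\tau<T$ be the last slot with $V_\tau>v_\tau$. Then $V_\tau\le\kappa/S_\tau+v_{\tau+1}\le2v_\tau$. So for $t\le\tau$,
$$\min(V_t,v_t)\ge v_\tau\ge\max(1,V_\tau/2).$$
It follows that $\Sigma\ge S_\tau\ge\sum_{t\le\tau}D_th_t$. By (2), it also follows that $2\Sigma\ge\sum_{t>\tau}D_th_t$. This proves the claim.

The plan $(p+p')/2$ therefore has gain at least $rH/6$. Play $a_t^1$ with the planned probability and $a_t^0$ otherwise, independently across slots. Then $\mathbb E[Q(x,y)]=Q(X,Y)$. Lemmas 1 and 2 give margin $\ell r/12=\ell\sqrt\nu/84$.

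**Impossibility.** Use the curve and menus of Appendix B, with $m=2$ and $\eta_1=\mu+c<1$. Slot 1 has volume 1 and menu $F_1$. Let $\pi$ be the probability of retraining in it.

If slot 2 has volume 1 and menu $F_0$, then $\mathbb E[Q]\le\mu+c-c\pi+\mu/\rho$ and $P^*\ge\rho(2\mu+c)$. By (3),
$$\pi\le\ell+4\ell\mu/c.$$
If slot 2 has volume $\kappa$ and menu $F_2$, then $\mathbb E[Q]\le\mu+c+\kappa(1+\beta\pi)$ and $P^*\ge\rho\mu+\kappa$. By (3),
$$\alpha\le\ell\nu+c/\kappa+\beta\pi.$$

For (a), take $c=8\ell\mu$. Then $\pi<1$, so a deterministic algorithm has $\pi=0$ and $\alpha\le9\ell\nu$. For (b), take $c=\ell\sqrt{\mu\kappa}\le\mu$. Then $\pi\le5\sqrt\nu$ and $\alpha\le12\ell\sqrt\nu$. ∎

### D. Proof of Theorem 4

Take $f(x)=\rho+\ell x$, unit volumes, and $c=\ell\nu\ln(e/\nu)\le\ell$. The inference configurations have (cost, profit) equal to $(1,\mu)$, $(2,1-c)$ and $(3,1)$. The retraining configurations have $(0,0)$ and $(3,1)$. The capacity is 3 up to slot $t_1=\lceil\nu T\rceil$, and 5 afterwards.

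Retraining is infeasible up to slot $t_1$. After that it costs at least $c$ in inference profit, while ORRIC values it at no more than $\ell\nu\ln(1/\nu)<c$. So ORRIC never retrains, and $Q\le T$.

Now consider the schedule that plays $(0,1)$ up to slot $t_1$ and $(1,1-c)$ afterwards. It satisfies
$$\sum_t(1-\bar x_{t-1})\le1+t_1+t_1\ln(T/t_1)=\nu T\ln(e/\nu)+o(T).$$
Hence $P^*\ge(1-c)^2T-o(T)$. By (3), $\alpha\le(1-c)^{-2}-1+o(1)$. This is at most $6c+o(1)$, because $c\le1/2$. ∎
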